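\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{The Optimal Rate of Differentially-Private Decentralized Learning in Dense Multicast Networks with Unknown Channel Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $K$ nodes can privately average $m$-dimensional vectors of norm at most one over the air, when the channel gains are unknown and may change at every channel use. We assume that node degrees are linear in $K$, that the gains are positive, of bounded ratio and independent of the protocol's randomness, and that the signal-to-noise ratio is polynomially large. For $m\ge K$ and $T$ channel uses, the minimax squared error over such networks is $\min\{1,\,m^2/T^2+m/(\rho K^2)\}$ up to logarithmic factors. Here $\rho\le1$ is the concentrated privacy budget of the whole run against any single curious node. The first term improves quadratically on orthogonal access, and the second is the error of a trusted curator. The same law holds for well-conditioned smooth strongly convex learning. If the gains are unknown but fixed, we show that squared error $\varepsilon^2$ still needs $\tilde\Omega(\min\{K,\varepsilon^{-2}\})$ channel uses in the worst case, even over a noiseless channel. The lower bounds cover all interactive nonlinear protocols.
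\end{abstract}

\section{Introduction}

Over-the-air computation (OAC) offers two benefits to decentralized learning (DL). A node obtains an aggregate of all its neighbors in one channel use, and the noises injected by these neighbors add up to provide differential privacy (DP) \cite{seif}. In a heterogeneous network, however, the aggregate is weighted by the channel gains. Unless these weights are removed, the nodes learn the wrong model.

Ziaeddini, Yakimenka and Kliewer \cite{zyk,zyk2} describe a heterogeneous multicast network by a fixed row-stochastic matrix and split each node's power between its model and Gaussian noise. Their power allocation uses the gains, and their recursion removes the weights with the $K$-dimensional eigenvector estimator of \cite{mai}. In \cite{pulm}, exact averaging is extended, without privacy, to time-varying row-stochastic matrices. Each matrix there acts on a whole message of $m+K$ entries, so over the air the gains would have to stay constant for that many channel uses. Non-coherent OAC reduces the pilot overhead by using channel statistics \cite{dahl}, and \cite{xiang} treats drifting statistics through random device availability. Alternatively, the nodes can give up OAC and send separate digital messages. A total of $T$ bits then gives squared error of order $m/T$ for $m\lesssim T\lesssim mK$ \cite{suresh}, and no node is protected by the noise of another.

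Existing lower bounds do not tell us whether one can do better. The bound for row-stochastic networks in \cite{liang} counts rounds of vector messages and assumes a linear-span algorithm. Kuhn and Oshman \cite{kuhn} show that estimating the size of a directed network to relative error $\varepsilon$ takes $\Omega(\min\{K,\varepsilon^{-2}\}/B)$ rounds of $B$-bit messages. Their result concerns an unknown set of participants and weakens as the precision grows.

This paper determines what remains of the two benefits of OAC when the gains are unknown, arbitrary and never constant. For dense networks with bounded positive gains and polynomial power (Assumptions~\ref{a:net} and~\ref{a:pow}), and for $m\ge K$ as in \cite{zyk}, the minimax squared error is
\begin{equation}\label{eq:law}
\tilde\Theta\Big(\min\Big\{1,\ \frac{m^2}{T^2}+\frac{m}{\rho K^2}\Big\}\Big).
\end{equation}
The privacy benefit therefore survives in full. Above the privacy floor, squared error $\varepsilon^2$ costs $\tilde\Theta(m/\varepsilon)$ channel uses. For fixed unknown gains and constant $\rho$, the cost is $\tilde\Theta(m+\min\{K,\varepsilon^{-2}\})$. Thus the overhead of the eigenvector estimator cannot be avoided in the worst case once $\varepsilon\le K^{-1/2}$, and we show that this remains true in exact real arithmetic.

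Our algorithm learns the second moment of the data, because errors in the gains can move an aggregate only along directions that the data occupy. Our lower bounds turn the privacy calculation of \cite[Thm.~1]{zyk} into a converse. The uncertainty in the other nodes' gains acts as a Gaussian mechanism that no protocol can switch off.

\section{System Model}

There are $K$ full-duplex nodes on a known connected undirected graph, and $\mathcal N_i$ is the neighbor set of node $i$. In channel use $t$, each node $j$ multicasts one real number $u_{j,t}$, and node $i$ receives
\[
y_{i,t}=\sum_{j\in\mathcal N_i}h_{ji,t}\,u_{j,t}+n_{i,t},
\]
where the $n_{i,t}$ are independent $\mathcal N(0,1)$. We put $h_{ji,t}=0$ for non-neighbors. As in \cite{zyk}, phase shifts are not modeled.

\begin{assumption}\label{a:net}
For a constant $\kappa\ge3$, every degree is at least $K/\kappa$, and $h_{ji,t}\in[1/\kappa,\kappa]$ on every edge. The gains are otherwise arbitrary and unknown, and $h_{ij,t}$ need not equal $h_{ji,t}$. They may depend on the data, but not on the noise or on the protocol's randomness.
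\end{assumption}

Node $j$ holds $\mathbf v_j\in\R^m$ with $\|\mathbf v_j\|\le1$, such as a normalized gradient. Every node must estimate $\bar{\mathbf v}=\frac1K\sum_j\mathbf v_j$. In a \emph{protocol}, each transmission and output is a Borel function of the node's data, its earlier receptions, and private and shared randomness. This permits pilots, feedback, relaying and coding. A protocol has \emph{accuracy} $\varepsilon$ if $\E\|\hat{\mathbf v}_i-\bar{\mathbf v}\|^2\le\varepsilon^2$ for all nodes $i$, all data and all admissible gains.

\begin{definition}[zero-concentrated DP \cite{bun}]
A protocol is $\rho$-private if, for all admissible gains and all $i\ne j$, replacing the data of node $j$ changes the law of the entire view of node $i$ by at most $p\rho$ in R\'enyi divergence of every order $p>1$.
\end{definition}

This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Privacy costs add under adaptive composition, and changing $k$ nodes costs at most $k^2\rho$. Shifting a standard Gaussian vector by $\mathbf d$ costs $\|\mathbf d\|^2/2$ \cite{bun}. We take $\rho\le1$ and write
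\[
\Lambda=\ln(Km/\rho),\qquad \varepsilon_\rho=\frac1K\sqrt{m/\rho}\ \ge\ \frac1K .
\]

\begin{assumption}\label{a:pow}
Transmissions satisfy $\E u_{j,t}^2\le P$, where $P=(Km/\rho)^{C_0}$ for a sufficiently large constant $C_0$.
\end{assumption}

The letters $c,C$ denote positive constants, and $K$ exceeds a sufficiently large constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$. A probability is \emph{negligible} if it is at most $e^{-c\Lambda^2}$. A union of $e^{O(\Lambda)}$ events of negligible probability has negligible probability.

We use three inequalities for a sum $Z=\sum_tZ_t$ of independent $d\times d$ matrices \cite{tropp}. Let $v=\max\{\|\sum_t\E Z_tZ_t^\top\|,\|\sum_t\E Z_t^\top Z_t\|\}$.
\begin{itemize}
\item (Bernstein) If $\E Z_t=0$ and $\|Z_t\|\le R$, then $\Pr(\|Z\|\ge x)\le2d\exp(-x^2/(2v+2Rx/3))$.
\item (Gaussian series) If each $Z_t$ is a fixed matrix times a centered Gaussian, then $\Pr(\|Z\|\ge x)\le2d\exp(-x^2/(2v))$.
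\item (Chernoff) If $0\preceq Z_t\preceq RI$ and $\E Z=aI$, then $\Pr(Z\not\succeq aI/2)\le de^{-a/(8R)}$ and $\Pr(Z\not\preceq2aI)\le de^{-a/(3R)}$.
\end{itemize}
For $\mathbf r$ uniform on $\{\pm1\}^m$ and $A,B\succeq0$, the bound $\E\langle\mathbf r,\mathbf a\rangle^4\le3\|\mathbf a\|^4$ and Cauchy--Schwarz give
\begin{equation}\label{eq:four}
\E[(\mathbf r^\top A\mathbf r)(\mathbf r^\top B\mathbf r)]\le3\tr A\,\tr B .
\end{equation}

\section{Proposed Algorithm}

Let $\Lambda^6\varepsilon_\rho\le\varepsilon\le1$. The algorithm works with a shared uniformly random set $U$ of
\begin{equation}\label{eq:N}
N=\min\Big\{K,\ \Big\lceil\max\{\varepsilon^{-2},\ \Lambda^6\sqrt{m/\rho}\,/\varepsilon\}\Big\rceil\Big\}
\end{equation}
nodes. Their mean $\bar{\mathbf v}_U$ satisfies $\E\|\bar{\mathbf v}_U-\bar{\mathbf v}\|^2\le\varepsilon^2$. Moreover,
\begin{equation}\label{eq:slack}
m/(\rho N^2)\le\varepsilon^2\Lambda^{-12}.
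\end{equation}

Fix a set of $q\le\lceil\kappa\ln2K\rceil$ \emph{hubs} such that every node has a hub as a neighbor. Random sampling shows that such a set exists. Put $\theta=\kappa^2q=O(\Lambda)$.

All communication consists of \emph{calls}. In a call with noise level $s$, each $j\in U$ has a scalar input $u_j$, and the other nodes have input $0$. All $K$ nodes simultaneously multicast $u_j+\nu_j$ with independent $\nu_j\sim\mathcal N(0,s^2/K)$, multiplied by a common factor that the receivers undo. Each hub adds its own $\mathcal N(0,s^2)$ noise to what it receives, quantizes the result and floods it digitally. Every node sums the $q$ values and divides by $\kappa qN$.

\begin{lemma}\label{l:call}
Suppose that the inputs and $s$ are bounded by $e^{O(\Lambda)}$. For any constant $C_1$, if $C_0$ is large enough, a call takes a fixed number $O(\Lambda^2)$ of channel uses. Except with negligible probability, it gives all nodes the same number
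\[
y=\frac1N\sum_{j\in U}w_ju_j+\zeta+e .
\]
Here the $w_j\in[1/\theta,1]$ depend only on the gains in the first channel use of the call, $\zeta$ is a fresh centered Gaussian of variance at most $2s^2/N^2$, and $|e|\le e^{-C_1\Lambda}$.
\end{lemma}

\begin{proof}
We have $w_j=\frac1{\kappa q}\sum_{i\text{ hub}}h_{ji}$, and $\zeta$ collects the injected noises. The common factor can be taken to be $\sqrt P\,e^{-O(\Lambda)}$. Receiver noise and quantization to $O(\Lambda)$ bits then contribute only $e$. To flood a bit, the nodes that hold a $1$ send $\sqrt P$, and the others stay silent and apply the threshold $\sqrt P/(2\kappa)$. This takes $O(1)$ channel uses, because a connected graph of minimum degree $K/\kappa$ has diameter at most $3\kappa$.
\end{proof}

A \emph{pilot} for $j$ is a call with $s=0$, $u_j=1$ and all other inputs $0$. We let $\hat w_j$ be the projection of $Ny$ onto $[1/\theta,1]$. A pilot says nothing about the weights of any other call. Placed at a random time, however, it gives an unbiased account of the weight that node $j$ has been receiving.

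Algorithm~\ref{alg} has two stages. The first finds a matrix $M$ of small trace that dominates $\Sigma=\frac1N\sum_{j\in U}\mathbf v_j\mathbf v_j^\top$. It adapts the recursive private preconditioning of \cite{klsu} to scalar measurements with unknown weights. The second stage transmits the whitened data, while node $j$ tracks the fraction $c_j$ of its vector that remains to be delivered. Controlling a node's delivered weight is also the principle of \cite{pulm}. The parameters are
\begin{gather*}
\lambda=\max\Big\{\varepsilon,\frac1m\Big\},\qquad \delta=\frac1{4\theta},\qquad \alpha=\min\Big\{\frac1{2N},\frac{\varepsilon^2}{\theta^2m\lambda}\Big\},\\
n_1=\Big\lceil\frac{\Lambda^6m}{\lambda}\Big\rceil,\qquad s_1^2=\frac{\Lambda^7n_1}{\lambda^2\rho},\qquad n_2=\Big\lceil\frac{2\theta\Lambda}{\alpha}\Big\rceil,\qquad s_2^2=\frac{\Lambda^4n_2}{\lambda\rho}.
\end{gather*}
We write $[x]$ for $x$ clipped to magnitude $\Lambda/\sqrt\lambda$, and $A_+$ for the positive part of a symmetric matrix $A$. All coins and sign vectors are shared, fresh and uniform.

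\begin{algorithm}[t]
\caption{Private averaging with unknown varying gains}\label{alg}
\begin{algorithmic}[1]
\State $M\gets I$
\For{$\lceil\log_2m\rceil$ phases} \Comment{Stage 1}
\For{$t=1,\dots,n_1$}
\State Draw $\mathbf r_t,\mathbf r_t'\in\{\pm1\}^m$
\State Obtain $y_t$ from a call with level $s_1$ and inputs $[\mathbf r_t^\top M^{-1/2}\mathbf v_j]\cdot[\mathbf r_t'^\top M^{-1/2}\mathbf v_j]$
\EndFor
\State $\hat S\gets$ symmetric part of $\frac1{n_1}\sum_ty_t\mathbf r_t\mathbf r_t'^\top$
\State $M\gets\theta\big(M^{1/2}(\hat S+\delta I)M^{1/2}\big)_++\lambda I$
\EndFor
\State $\hat{\mathbf v}\gets0$, and $c_j\gets1$ for all $j\in U$
\For{$n_2$ steps} \Comment{Stage 2}
\If{a fair coin shows heads}
\State Draw $\mathbf r\in\{\pm1\}^m$ and obtain $y$ from a call with level $s_2$ and inputs $c_j[\mathbf r^\top M^{-1/2}\mathbf v_j]$
\State $\hat{\mathbf v}\gets\hat{\mathbf v}+2\alpha yM^{1/2}\mathbf r$
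\Else
\State Run a pilot for a uniform $j\in U$ and set $c_j\gets c_j(1-2\alpha N\hat w_j)$
\EndIf
\EndFor
\State \textbf{Output} the projection of $\hat{\mathbf v}$ onto the unit ball
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

\begin{theorem}\label{t:priv}
Under Assumption~\ref{a:net}, Algorithm~\ref{alg} is $\rho$-private. This holds even if the curious node is also given the gains, all receiver noises and all values flooded by the hubs.
\end{theorem}

\begin{proof}
The extra information determines the flooding signals and every node's copies of $M$ and $c_j$, whether or not decoding errors occur. Fix a curious node $i$ and its extended view up to some call. Replacing the data of node $j$ then changes only the input $u_j$ of this call, say by $D$.

Shift every $\nu_k$ with $k\in\mathcal N_i$ by $-h_{ji}D/\sum_{l\in\mathcal N_i}h_{li}$, which has magnitude at most $\kappa^3|D|/K$. This restores the signal received by $i$. The signal at any other hub has now moved by at most $(\kappa+\kappa^4)|D|$, and we cancel this by shifting that hub's own noise. No noise drawn by $i$ is shifted. In units of standard deviations, the total squared shift is at most $CqD^2/s^2$. Hence the call costs at most
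\begin{equation}\label{eq:cost}
C\Lambda D^2/s^2 .
\end{equation}

Pilots do not involve the data. Stage~1 has at most $2\Lambda n_1$ calls, each with $|D|\le2\Lambda^2/\lambda$. Stage~2 has at most $n_2$ data calls, each with $|D|\le2\Lambda/\sqrt\lambda$, since always $c_j\in[0,1]$. By \eqref{eq:cost}, each stage costs at most $C\rho/\Lambda\le\rho/2$.
\end{proof}

\subsection{Convergence Rate Analysis}

We condition on $U$. The calls occur at fixed times, so their weights are deterministic. Since $M\succeq\lambda I$, we have $\|M^{-1/2}\mathbf v_j\|\le\lambda^{-1/2}$. By Hoeffding's inequality, clipping occurs only with negligible probability.

\begin{lemma}\label{l:M}
Except with negligible probability, Stage~1 ends with $\Sigma\preceq M$ and $\tr M\le5\theta m\lambda$.
\end{lemma}

\begin{proof}
Initially $\Sigma\preceq I=M$. Consider a phase that starts with $\Sigma\preceq M$. Let $w_{j,t}$ be the weights of its $t$-th call, and put
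\[
S_t=M^{-1/2}\Big(\frac1N\sum_{j\in U}w_{j,t}\mathbf v_j\mathbf v_j^\top\Big)M^{-1/2},\qquad \bar S=\frac1{n_1}\sum_tS_t .
\]
Then $0\preceq S_t\preceq I$ and $\tr S_t^2\le\tr S_t\le1/\lambda$. We claim that $\|\hat S-\bar S\|\le\delta$ except with negligible probability.

On the event $E_t$ that nothing is clipped in call $t$, the signal part of $y_t\mathbf r_t\mathbf r_t'^\top$ is
\[
Z_t=(\mathbf r_t^\top S_t\mathbf r_t')\,\mathbf r_t\mathbf r_t'^\top .
\]
We have $\E Z_t=S_t$ and $\|Z_t1_{E_t}\|\le m\Lambda^2/\lambda$. By \eqref{eq:four},
\[
\|\E Z_tZ_t^\top\|=m\,\|\E(\mathbf r_t^\top S_t^2\mathbf r_t)\mathbf r_t\mathbf r_t^\top\|\le3m/\lambda,
\]
and the same holds for $Z_t^\top Z_t$. By Bernstein's inequality, the average of the $Z_t1_{E_t}$ is within $\delta/4$ of its mean, except with probability $2m\exp(-cn_1\delta^2\lambda/(m\Lambda^2))$. This is negligible. Since $\|Z_t\|\le m^2$, that mean is within $m^2\max_t\Pr(E_t^c)\le\delta/4$ of $\bar S$.

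By Chernoff's inequality, $\sum_t\mathbf r_t\mathbf r_t^\top$ and $\sum_t\mathbf r_t'\mathbf r_t'^\top$ have norm at most $2n_1$, except with negligible probability. Given such signs, the Gaussian series bound and \eqref{eq:slack} give
\[
\Pr\Big(\Big\|\frac1{n_1}\sum_t\zeta_t\mathbf r_t\mathbf r_t'^\top\Big\|\ge\frac\delta4\Big)\le2m\exp\Big(-\frac{n_1\delta^2N^2}{128\,s_1^2m}\Big)\le2me^{-c\Lambda^3}.
\]
The errors $e$ contribute at most $me^{-C_1\Lambda}\le\delta/4$. This proves the claim.

Now $\Sigma/\theta\preceq M^{1/2}\bar SM^{1/2}\preceq\Sigma$ and $\bar S\preceq\hat S+\delta I\preceq\bar S+2\delta I$. The updated matrix $M'$ therefore satisfies
\[
\Sigma\preceq M'\preceq\theta\Sigma+\tfrac12M+\lambda I .
\]
Thus $\tr M'\le\frac12\tr M+\theta+m\lambda$. After $\lceil\log_2m\rceil$ phases, $\tr M\le1+2\theta+2m\lambda\le5\theta m\lambda$, because $m\lambda\ge1$.
\end{proof}

\begin{theorem}\label{t:upper}
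Let Assumptions~\ref{a:net} and~\ref{a:pow} hold, and let $\Lambda^7\varepsilon_\rho\le\varepsilon\le1$. There is a $\rho$-private protocol with accuracy $\varepsilon$ and
\[
T=\tilde O\Big(\frac m\varepsilon+\frac1{\varepsilon^2}+\min\Big\{K,\frac{\sqrt{m/\rho}}{\varepsilon}\Big\}\Big).
\]
If the gains are constant in time, $T=\tilde O(m+N)$ suffices, with $N$ as in \eqref{eq:N}. In both cases all nodes have the same output, except with negligible probability.
\end{theorem}

\begin{proof}
It suffices to obtain squared error $O(\varepsilon^2)$ when $\varepsilon\ge\Lambda^6\varepsilon_\rho$, and then to rescale $\varepsilon$ by a constant. Outputs lie in the unit ball, so events of negligible probability contribute $O(\varepsilon^2)$.

Fix $M$ as in Lemma~\ref{l:M}. First consider an ideal run of Stage~2, with no clipping and with $e=0$. Define
\[
\Phi=\hat{\mathbf v}+\frac1N\sum_{j\in U}c_j\mathbf v_j,\qquad \bar c=\frac1N\sum_{j\in U}c_j,\qquad \mathbf d=\frac1N\sum_{j\in U}w_jc_j\mathbf v_j,
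\]
where $w_j$ are the weights of the coming call. These weights do not depend on the coin. On heads, $\Phi$ changes by
\[
2\alpha(\mathbf r^\top M^{-1/2}\mathbf d+\zeta)M^{1/2}\mathbf r,
\]
which has mean $2\alpha\mathbf d$. On tails, it changes by $-2\alpha w_jc_j\mathbf v_j$ for a uniform $j$, which has mean $-2\alpha\mathbf d$. Hence $\Phi$ is a martingale that starts at $\bar{\mathbf v}_U$.

Cauchy--Schwarz and $\Sigma\preceq M$ give $\|M^{-1/2}\mathbf d\|^2\le\frac1N\sum_jc_j^2\le\bar c$. By \eqref{eq:four} and $\tr M\ge1$, the conditional second moment of an increment is at most
\[
8\alpha^2\bar c\,\tr M+4\alpha^2s_2^2\tr M/N^2 .
\]
Each step multiplies $\E c_j$ by $1-\alpha w_j$, so $\E\bar c\le(1-\alpha/\theta)^t$ after $t$ steps. Summing over the steps and using \eqref{eq:slack},
\[
\E\|\Phi-\bar{\mathbf v}_U\|^2\le8\alpha\theta\tr M+\frac{4n_2\alpha^2s_2^2\tr M}{N^2}\le40\varepsilon^2+\frac{C\Lambda^9m}{\rho N^2}=O(\varepsilon^2).
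\]
At the end, $\E\|\Phi-\hat{\mathbf v}\|^2\le\E\bar c\le e^{-2\Lambda}\le\varepsilon^2$.

Now couple the actual run to the ideal one. Each $c_j$ is a product of factors in $[0,1]$. Outside an event of negligible probability, its two versions therefore differ by at most $n_2Ne^{-C_1\Lambda}$. The two versions of $\hat{\mathbf v}$ then differ by at most $e^{(C-C_1)\Lambda}$, with $C$ independent of $C_1$. This is below $\varepsilon$ for large $C_1$. The number of calls is $O(\Lambda n_1+n_2)=\tilde O(m/\varepsilon+\varepsilon^{-2}+N)$, as required.

For constant gains, run one pilot for each $j\in U$. Then, for each coordinate $l$, make a call with inputs $v_{j,l}/(\theta\hat w_j)$ and $s^2=\Lambda^2/\rho$, and multiply the result by $\theta$. Project the resulting vector onto the unit ball. Replacing one node's data changes its inputs by a vector of norm at most $2$, so \eqref{eq:cost} gives $\rho$-privacy. The injected noise contributes at most $2\theta^2ms^2/N^2\le\varepsilon^2$ to the squared error.
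\end{proof}

\section{Converse Results}

Fix any constant $\gamma\in(0,1/2]$. The constants in this section may depend on $\gamma$. We use the complete bipartite graph with sides $\mathcal L$ and $\mathcal R$, where $|\mathcal L|=\lfloor K/2\rfloor$, and gains in $[1-\gamma,1+\gamma]$. This network satisfies Assumption~\ref{a:net}.

For $n\le|\mathcal L|$, form $n$ disjoint groups in $\mathcal L$, each of size $\lfloor|\mathcal L|/n\rfloor\ge K/(6n)$. The nodes of group $k$ hold $b_k/\sqrt m$, where the $b_k$ are independent and uniform on $\{\pm1\}^m$. At time $t$, all their outgoing gains equal $a_{k,t}$. All other nodes hold $0$ and have outgoing gains $1$. Let $S=\sum_kb_k$. A protocol with accuracy $\varepsilon$ gives a node in $\mathcal R$ an estimate $\hat S\in[-n,n]^m$ with
\begin{equation}\label{eq:red}
\E\|\hat S-S\|^2\le36n^2m\varepsilon^2
\end{equation}
whenever the gains are admissible.

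Treat the protocol's randomness and all receiver noises as side randomness, and condition on it. By induction on $t$, the estimate is a function of the transcript
\begin{equation}\label{eq:mac}
y_t=\sum_{k=1}^na_{k,t}X_{k,t}(b_k,y^{t-1}),\qquad t=1,\dots,T,
\end{equation}
where $X_{k,t}$ is the total signal of group $k$. We may also leave the average of the noises in $\mathcal R$ out of the side randomness, since it is independent of the deviations from that average. This adds independent $\mathcal N(0,\sigma^2)$ noise to \eqref{eq:mac}, with $\sigma^2=1/|\mathcal R|$.

We use Fano's inequality in the following form, obtained by decoding each bit by its sign. For $b$ uniform on $\{\pm1\}^m$,
\begin{equation}\label{eq:fano}
\E\|\hat b-b\|^2\le m/10\quad\Longrightarrow\quad I(b;\hat b)\ge m/3\ \text{nats}.
\end{equation}

\subsection{Time-Varying Gains}

\begin{theorem}\label{t:vary}
On this network, every protocol with power $P\ge1$ and accuracy $\varepsilon\le1/54$, private or not, needs
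\[
T\ge\frac{c\,m\min\{K,1/\varepsilon\}}{\ln(KmP)} .
\]
If all gains equal $1$, it still needs $T\ge cm/\ln(KmP)$.
\end{theorem}

\begin{proof}
We may assume that $T\le mK$. Take $n=\min\{|\mathcal L|,\lfloor1/(27\varepsilon)\rfloor\}\ge2$, so that \eqref{eq:red} is at most $m/20$. Draw the $a_{k,t}$ independently from $\mathcal N(1,\eta^2)$ with $\eta^{-2}=C\ln(Km)$. Truncate all transmissions at magnitude $A=n\sqrt{160KTP}$. The probability that some gain is inadmissible or some transmission is truncated is at most $1/(80n^2)$. Hence $\E\|\hat S-S\|^2\le m/10$. Fix side randomness for which this holds in the noisy version of \eqref{eq:mac}. Applying \eqref{eq:fano} to $\hat S-\sum_{l\ne k}b_l$ gives
\begin{equation}\label{eq:need}
\sum_kI(b_k;y^T\mid b_{-k})\ge nm/3 .
\end{equation}

We now bound the contribution of one channel use to this sum. Given $b$ and $y^{t-1}$, the law of $y_t$ is
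\[
Q=\mathcal N\Big(\sum_kX_{k,t},\,V\Big),\qquad V=\sigma^2+\eta^2\sum_kX_{k,t}^2 .
\]
Let $Q_k$ be the same law with $X_{k,t}$ replaced by $0$. It does not depend on $b_k$. The numbers $p_k=\eta^2X_{k,t}^2/V$ sum to at most $1$. If $p_k\le1/2$, then
\[
D(Q\|Q_k)=\frac12\Big(\frac{p_k+p_k/\eta^2}{1-p_k}+\ln(1-p_k)\Big)\le\frac{2p_k}{\eta^2}.
\]
Also, $Q_*=\mathcal N(0,K^2A^2+1)$ satisfies $D(Q\|Q_*)\le C\ln(KmP)$.

The information $I(b_k;y_t\mid b_{-k},y^{t-1})$ is at most the expected divergence of $Q$ from $(1-\frac1n)Q_k+\frac1nQ_*$. If $p_k\le1/2$, this divergence is at most $2p_k/\eta^2+2/n$. At most one $k$ has $p_k>1/2$, and its divergence is at most $D(Q\|Q_*)+\ln n$. The sum over $k$ is therefore at most $C\ln(KmP)$. The chain rule and \eqref{eq:need} prove the first claim.

For the second claim, take $n=1$ and $\eta=0$, and compare with $Q_*$ alone.
\end{proof}

\subsection{Fixed Gains}

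When the gains are fixed and there is no noise, a pilot reveals a gain exactly and for all time. Each transmission can also carry unboundedly many bits. Nevertheless, the following bound holds.

\begin{theorem}\label{t:fixed}
On the same network with time-invariant gains, every protocol with accuracy $\varepsilon\le c$ needs
\[
T\ge c\min\{K,\varepsilon^{-2}\}/\ln^2K .
\]
This holds for every $m\ge1$, even without privacy, receiver noise or a power constraint.
\end{theorem}

The previous proof showed only that a typical single input stays hidden. Here we need the sum of $n$ bits to remain uncertain on the scale $\eta\sqrt n$.

\begin{lemma}\label{l:anti}
There are absolute constants $c_0>0$ and $n_0$ with the following property. In \eqref{eq:mac}, let $m=1$ and $a_{k,t}=a_k=1+\eta g_k$, with independent standard Gaussians $g_k$ and $0<\eta\le1/10$. If $n\ge n_0$ and $T\le c_0n\min\{\eta^2,1/\ln n\}$, then for all Borel encoders
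\[
\E\Var(S\mid y^T)\ge\eta^2n/2304 .
\]
\end{lemma}

\begin{proof}
Write $y=y^T$. Let $X_k(\pm1)\in\R^T$ have entries $X_{k,t}(\pm1,y^{t-1})$, let $X_k(0)=0$, and put $x_k=X_k(b_k)$. Choose a uniformly random subset $H\subseteq\{1,\dots,n\}$, independently of everything else. Define
\[
\Gamma=\sum_{k\in H}x_kx_k^\top,\qquad \mathcal F=\sigma(y,H,b_H,a_{H^c}).
\]
We reveal $\mathcal F$ to the estimator. The unrevealed gains in $H$ will hide the bits in $H^c$. Below, $\Gamma^+$ is the pseudoinverse, and ties between sets are broken by a fixed order.

\emph{Step 1: the likelihood.} Fix $H$, $b_H$ and $a_{H^c}$. For $\beta\in\{-1,0,1\}^{H^c}$, put
\[
z(\beta)=y-\sum_{k\in H}x_k-\sum_{k\in H^c}a_kX_k(\beta_k).
\]
We claim that, with respect to a measure that does not depend on $\beta$, the law of $y$ under $b_{H^c}=\beta$ has density
\begin{equation}\label{eq:lik}
1\{z(\beta)\in\ran\Gamma\}\,\exp\big(-z(\beta)^\top\Gamma^+z(\beta)/(2\eta^2)\big).
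\end{equation}

Let $Z$ have columns $x_k$, $k\in H$. Under this law, $z(\beta)=\eta Zg_H$. Row $t$ of $Z$ is a function of $y^{t-1}$ that does not involve $\beta$. By induction, the law of $g_H$ given $y^{t-1}$ is the Gaussian law conditioned on the first $t-1$ linear equations. There are two cases.
\begin{itemize}
\item If row $t$ is outside the span of the earlier rows, then $y_t$ is Gaussian with a positive variance that does not involve $\beta$. We use Lebesgue measure for this coordinate.
\item Otherwise $y_t$ is determined by $y^{t-1}$ and $\beta$. We use counting measure on the finitely many values obtained as $\beta$ varies.
\end{itemize}
The product of the conditional densities is the same expression as for a nonrandom matrix $Z$. Absorbing the normalizing factors into the measure gives \eqref{eq:lik}.

For the true bits, write $z=z(b_{H^c})$. Then $z^\top\Gamma^+z/\eta^2$ is the sum of the squared standardized innovations in the first case. Hence
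\begin{equation}\label{eq:chi}
\E\,z^\top\Gamma^+z\le\eta^2T .
\end{equation}

\emph{Step 2: $\Gamma$ dominates most transmitted vectors.} Let $D(b)$ be a largest subset of $H^c$ with $\sum_{k\in D(b)}x_kx_k^\top\preceq4\Gamma$. We claim that
\begin{equation}\label{eq:dom}
\E|H^c\setminus D(b)|\le48T\ln n+1 .
\end{equation}
Condition on $a$ and $b$. This fixes the $x_k$ and leaves $H$ uniform. Let $\tau=1/(48\ln n)$. There are weights $\omega_k\in[0,1]$, all but at most $T/\tau$ of them equal to $1$, such that
\[
\omega_kx_kx_k^\top\preceq\tau W\quad\text{for all }k,\qquad W=\sum_l\omega_lx_lx_l^\top .
\]

This is the reweighting lemma of \cite{cohen}, which can be proved as follows. For $\iota>0$, maximize $\sum_k\omega_k$ over $[0,1]^n$ subject to $\omega_kx_k^\top(W+\iota I)^{-1}x_k\le\tau$ for all $k$. Raising one weight relaxes the other constraints, so every $k$ with $\omega_k<1$ has a tight constraint. The left sides sum to at most $T$. Now let $\iota\to0$ along a subsequence on which the weights converge.

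Apply Chernoff's inequality on the range of $W$. It gives $\sum_{k\in H}\omega_kx_kx_k^\top\succeq W/4$, except with probability $Te^{-1/(16\tau)}=T/n^3$. On this event, $\sum_{k:\omega_k=1}x_kx_k^\top\preceq W\preceq4\Gamma$. This proves \eqref{eq:dom}.

\emph{Step 3: most single bits are hidden.} For $k\in H^c$, put $\mu_k=\E[b_k\mid\mathcal F,b_{-k}]$. Let $p_+,p_-,p_0$ be the densities \eqref{eq:lik} with $\beta_k=1,-1,0$ and the other bits at their true values. Given $H$, $a_{H^c}$ and $b_{-k}$, the triangle inequality for total variation gives
\[
\E|\mu_k|=\tfrac12\int|p_+-p_-|\le\sum_\pm\int(p_\pm-p_0)_+=2\,\E(1-p_0/p_{b_k})_+ .
\]
If $k\in D(b)$, then $x_k\in\ran\Gamma$. If also $|a_k|\le2$, then \eqref{eq:lik} and $1-e^{-x}\le x$ give
\[
(1-p_0/p_{b_k})_+\le\frac2{\eta^2}\big(|x_k^\top\Gamma^+z|+x_k^\top\Gamma^+x_k\big).
\]
By the definition of $D(b)$,
\[
\sum_{k\in D(b)}(x_k^\top\Gamma^+z)^2\le4z^\top\Gamma^+z,\qquad \sum_{k\in D(b)}x_k^\top\Gamma^+x_k\le4T .
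\]
Let $n_*=\E|H^c\setminus D(b)|+\E|\{k:|a_k|>2\}|$, so that $n_*\le48T\ln n+1+2ne^{-50}$. Cauchy--Schwarz and \eqref{eq:chi} now give, for small $c_0$ and large $n_0$,
\begin{equation}\label{eq:hid}
\E\sum_{k\in H^c}|\mu_k|\le\frac{8\sqrt{nT}}\eta+\frac{16T}{\eta^2}+2n_*\le\frac n{100}.
\end{equation}

\emph{Step 4: $\Gamma$ dominates both codewords of many groups.} Let $B$ be a largest subset of $\{k\in H^c:|a_k|\le2\}$ with
\[
\sum_{k\in B}\big(X_k(1)X_k(1)^\top+X_k(-1)X_k(-1)^\top\big)\preceq8\Gamma .
\]
This set is $\mathcal F$-measurable. To bound its size, let $b'$ be a conditionally independent copy of $b$ given $\mathcal F$. Then $(\mathcal F,b')$ has the same law as $(\mathcal F,b)$. The indices $k\in D(b)\cap D(b')$ with $b_k\ne b_k'$ and $|a_k|\le2$ form a candidate for $B$. Moreover,
\[
\Pr(b_k\ne b_k'\mid\mathcal F)=\tfrac12\big(1-\E[b_k\mid\mathcal F]^2\big)\ge\tfrac12\big(1-\E[|\mu_k|\mid\mathcal F]\big).
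\]
Thus $\E|B|\ge\frac12(\frac n2-\frac n{100})-2n_*\ge n/5$. Using \eqref{eq:hid} again,
\begin{equation}\label{eq:V}
\E\sum_{k\in B}(1-\mu_k^2)\ge n/6 .
\end{equation}

\emph{Step 5: the sum is hidden.} Condition on $\mathcal F$ and on all bits outside $B$. Write $\E'$ and $\Var'$ for this conditional law. The vectors $d_k=a_k(X_k(1)-X_k(-1))/2$ satisfy $\sum_{k\in B}d_kd_k^\top\preceq16\Gamma$. In particular, they lie in $\ran\Gamma$, so the indicator in \eqref{eq:lik} does not depend on $b_B$. The law of $b_B$ is therefore proportional to
\[
\exp\big(f^\top b_B-\tfrac12b_B^\top Jb_B\big),\qquad J_{kl}=d_k^\top\Gamma^+d_l/\eta^2,
\]
for some vector $f$. The matrix $J$ has rank at most $T$, and $0\preceq J\preceq LI$ with $L=16/\eta^2$. Also $\mu_k=\tanh\phi_k$, where $\phi_k=f_k-\sum_{l\ne k}J_{kl}b_l$.

Put $\xi_k=b_k-\mu_k$ and $\Xi=\sum_{k\in B}\xi_k$. Each $\xi_k$ is orthogonal to every function that does not depend on $b_k$. Consequently,
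\[
\E'\Xi=0,\qquad \E'[S\Xi]=\sum_{k\in B}\E'[b_k\xi_k]=\sum_{k\in B}\E'(1-\mu_k^2).
\]
We bound $\E'\Xi^2$ by a device of Chatterjee \cite{chatterjee}. In $\E'[\xi_l\Xi]$, we may subtract from $\Xi$ its value with $b_l$ set to $0$. This yields
\[
\E'\Xi^2=\sum_l\E'[\xi_lb_l]+\E'\sum_{k\ne l}\xi_l\big(\tanh(\phi_k+J_{kl}b_l)-\tanh\phi_k\big).
\]
The first sum is at most $n$. Since $|\tanh''|\le1$, each difference equals $(1-\mu_k^2)J_{kl}b_l$ up to an error of at most $J_{kl}^2/2$. The off-diagonal part of $J$ has norm at most $L$, and $|\xi_l|\le2$. Hence the linear terms total at most $2Ln$. The errors total at most $\|J\|_F^2\le TL^2\le Ln$. So $\E'\Xi^2\le4Ln$, and Cauchy--Schwarz gives
\[
\Var'S\ge\frac1{4Ln}\Big(\sum_{k\in B}\E'(1-\mu_k^2)\Big)^2 .
\]
By Jensen's inequality and \eqref{eq:V}, $\E\Var(S\mid y)\ge\E\Var'S\ge n/(144L)=\eta^2n/2304$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
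It suffices to treat $m=1$. Take
\[
n=\min\{|\mathcal L|,\lfloor c_1/(\varepsilon^2\ln K)\rfloor\},\qquad \eta=\gamma/\sqrt{8\ln n},
\]
for a small constant $c_1$. If $n$ is below a large constant, the claim reduces to $T\ge1$, which is clear. Otherwise, the gains of Lemma~\ref{l:anti} are admissible except with probability $2n^{-3}$. By \eqref{eq:red},
\[
\E(\hat S-S)^2\le36n^2\varepsilon^2+8/n<\eta^2n/2304 .
\]
Fix side randomness for which this holds. Lemma~\ref{l:anti} then forces $T>cn/\ln K$.
\end{proof}

\section{The Optimal Trade-off}

In this section, the optimal error and cost refer to the best $\rho$-private protocol on the worst graph allowed by Assumption~\ref{a:net}.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:net} and~\ref{a:pow} hold, and let $\rho\le1$.
\begin{enumerate}
\item If $m\ge K$, the optimal squared error after $T$ channel uses is given by \eqref{eq:law} for every $T\ge1$.
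\item For any $m$, suppose that $\rho\ge1/m$, $\Lambda^7\varepsilon_\rho\le\varepsilon\le c$ and $\varepsilon\ge\min\{1/m,K^{-1/2}\}$. Then accuracy $\varepsilon$ costs $\tilde\Theta(m/\varepsilon+\varepsilon^{-2})$ channel uses.
\item For any $m$, suppose that the gains are time-invariant, $\rho$ is a constant and $\Lambda^7\varepsilon_\rho\le\varepsilon\le c$. Then accuracy $\varepsilon$ costs $\tilde\Theta(m+\min\{K,\varepsilon^{-2}\})$ channel uses.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, we first recall the trusted-curator lower bound \cite{bun}. Let $k=\min\{K-1,\lfloor\frac12\sqrt{m/\rho}\rfloor\}$. Give $k$ nodes other than node $1$ the same vector $b/\sqrt m$, with $b$ uniform on $\{\pm1\}^m$, and give the remaining nodes $0$. Comparison with all-zero data shows that the view of node $1$ carries at most $k^2\rho\le m/4$ nats about $b$. By \eqref{eq:fano}, the squared error is at least $k^2/(10K^2)\ge c\min\{1,\varepsilon_\rho^2\}$.

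By Theorem~\ref{t:vary}, accuracy $\varepsilon\le1/54$ also requires $\varepsilon\ge cm/(T\Lambda)$ or $T\ge cmK/\Lambda$. In the second case, $m/T\le C\Lambda\varepsilon_\rho$. Together these give the lower bound in \eqref{eq:law}. For the upper bound, $\varepsilon\ge\varepsilon_\rho$ implies $1/\varepsilon\le K\le m$, so the cost in Theorem~\ref{t:upper} is $\tilde O(m/\varepsilon)$. The output $0$ always has squared error at most $1$.

In part 2, Theorem~\ref{t:upper} gives the upper bound because $\sqrt{m/\rho}\le m$. Theorem~\ref{t:vary} gives the term $m/\varepsilon$, which dominates when $\varepsilon\ge1/m$. Theorem~\ref{t:fixed} gives the term $\varepsilon^{-2}$ when $\varepsilon\ge K^{-1/2}$.

In part 3, the upper bound follows from Theorem~\ref{t:upper} and $\sqrt m/\varepsilon\le m+\varepsilon^{-2}$. The lower bound follows from Theorem~\ref{t:fixed} and the last claim of Theorem~\ref{t:vary}.
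\end{proof}

We now return to the learning problem of \cite{zyk}, with smoothness added. The data of node $j$ is a function $f_j$ on a known closed convex set $\Omega\subseteq\R^m$, and $\mathbf x^*$ minimizes $\sum_jf_j$ over $\Omega$.

\begin{corollary}
Let Assumptions~\ref{a:net} and~\ref{a:pow} hold, with $m\ge K$ and $\rho\le1$. Suppose that each $f_j$ is $\mu$-strongly convex and $\beta$-smooth on $\R^m$, with $\|\nabla f_j\|\le G$ on $\Omega$ and $\beta/\mu=O(1)$. Over this class of problems, the optimal value of $\max_i\E\|\hat{\mathbf x}_i-\mathbf x^*\|^2$ after $T$ channel uses is
\[
\tilde\Theta\Big(\frac{G^2}{\mu^2}\min\Big\{1,\ \frac{m^2}{T^2}+\frac m{\rho K^2}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
Run $k=\lceil(\beta/\mu)\ln K\rceil$ steps of projected gradient descent on $\frac1K\sum_jf_j$, with step size $1/\beta$. Average the vectors $\nabla f_j/G$ by Theorem~\ref{t:upper}, with budget $\rho/k$ and $\lfloor T/k\rfloor$ channel uses per step. The extended view in Theorem~\ref{t:priv} determines all iterates, so the privacy costs add up to $\rho$.

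Let $\varepsilon\ge1/K$ be the accuracy of each average. An exact step contracts the distance to $\mathbf x^*$ by the factor $1-\mu/\beta$. The averaging error adds at most $\varepsilon G/\beta$ in root mean square. Strong convexity bounds the diameter of $\Omega$ by $2G/\mu$, and the nodes disagree only with negligible probability. The final root-mean-square distance is therefore $O(\varepsilon G/\mu)$.

For the lower bound, take $f_j(\mathbf x)=\frac\mu2\|\mathbf x-\frac G{2\mu}\mathbf v_j\|^2$ on the ball of radius $G/(2\mu)$. Then $\mathbf x^*=\frac G{2\mu}\bar{\mathbf v}$, and Theorem~\ref{t:main} applies.
\end{proof}

The lower bounds in Theorems~\ref{t:vary} and~\ref{t:fixed} are proved on one dense graph, and particular dense graphs may be easier. For time-varying gains and $m<K$, our bounds do not match when $\varepsilon\ll\min\{1/m,K^{-1/2}\}$. We have not treated intermediate coherence times, unknown phases, low signal-to-noise ratios or colluding nodes.

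\end{document}
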